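# Exact Worst-Case Value-at-Risk and Stable Sharing for Independent Risks with Mean–Variance-Type Information at Confidence Levels of 90% and Above

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of agents pools independent random costs and shares the worst-case value-at-risk (VaR) of the total. Each marginal distribution is known only through its mean, an optional lower bound, and upper bounds on the expectations of convex functions with concave derivatives. Examples are the variance and, for a nonnegative cost, moments of order between one and two. We determine the worst-case VaR exactly, for any number of heterogeneous agents and every risk level $\varepsilon\le 1/10$. In this range, the result includes the sharp form of Cantelli's inequality for independent sums. We then give an explicit allocation under which every member pays strictly less whenever the pool grows. The core is therefore non-empty, although the worst-case VaR differs from the worst-case conditional value-at-risk and can be non-convex in the exposures. Restrictions of this kind are necessary. The formula can fail at $\varepsilon=3/10$ and for moments of any order above two, and the core can be empty when the costs are bounded from above.

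*Key words:* Risk sharing; value-at-risk; independence; moment problems; distributionally robust optimization.

---

## 1. Introduction

Consider agents $N=\{1,\dots,n\}$ with random costs $\tilde x_1,\dots,\tilde x_n$ whose joint distribution is only known to lie in an ambiguity set $\mathcal F$. A coalition $S\subseteq N$ that pools its costs into $\tilde x_S=\sum_{i\in S}\tilde x_i$ must hold the capital

$$
C(S)=\mathcal F\text{-VaR}_{1-\varepsilon}[\tilde x_S]\triangleq\inf\Big\{v\in\mathbb R\ \Big|\ \sup_{\mathbb P\in\mathcal F}\mathbb P[\tilde x_S>v]\le\varepsilon\Big\}.
$$

The agents need to know how large this capital is, and whether $C(N)$ can be divided so that no coalition prefers to leave.

Chen and Xie (2021) answer both questions for convex moment ambiguity sets. There the worst-case VaR equals the worst-case conditional value-at-risk (CVaR), and a convex program yields a core allocation. They also show that $C(\cdot)$ is additive when only marginal moments are specified. Pooling then saves nothing, because the costs might be comonotonic.

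The classical reason for pooling, however, is that risks are *independent*. Independence makes the ambiguity set non-convex and removes the duality behind the identity between VaR and CVaR. Evaluating even one coalition becomes an extremal problem for sums of independent random variables.

This paper solves that problem for $\varepsilon\le 1/10$, when the marginal information consists of means, lower bounds, and convex moments with concave derivatives. In the worst case, each agent's cost sits at a baseline and jumps with a small probability $p_i$. The jump size $L$ is the same for all agents, however different their information is, and

$$
C(S)=\sum_{i\in S}\mu_i+L\Big(1-\sum_{i\in S}p_i\Big),\qquad \prod_{i\in S}(1-p_i)=1-\varepsilon .
$$

Here $\mu_i$ is the mean cost and $p_i$ is the largest probability, up to $1/2$, that agent $i$'s information allows for a jump of size $L$ (Theorem 2). The proof rests on a sharp probability inequality whose range of validity does not depend on $n$ (Theorem 1). Dividing $L$ in proportion to $-\log(1-p_i)$ gives a core allocation, and every agent's payment falls when others join (Theorem 3).

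### 1.1. Relevant Literature

Exact expressions for the worst-case VaR are available for several convex ambiguity sets; see El Ghaoui et al. (2003), Ghosal and Wiesemann (2020) and Chen and Xie (2021). Under independence, the usual approach is to replace the worst-case probability by a safe upper bound, as in Nemirovski and Shapiro (2006). An upper bound cannot certify a core allocation, which must also be compared with what each coalition would really pay alone. Nor does independence by itself make VaR subadditive (see, e.g., Chen et al. 2026). The monotonicity notion that we use is due to Sprumont (1990); monotonicity in risk sharing is studied by Chen et al. (2017).

Exact moment bounds for independent sums go back to Birnbaum et al. (1947), who treat two variables. Hoeffding (1955) reduces such problems to finitely supported marginals, which leaves a non-convex problem whose dimension grows with $n$. Samuels (1966) conjectures the exact bound for *nonnegative* variables with given means. Samuels (1969) proves it for thresholds that are large in relation to $n$, and Łuczak et al. (2017) treat identically distributed variables with small means. The nonnegative, mean-only case of Theorem 1 is an instance of that conjecture, and we claim no novelty for it. What is new is that the variables may be negative and unbounded, which is what variance information requires.

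With variances, Bentkus (2004) obtains comparison inequalities for variables bounded from above. We borrow the quadratic majorization used in that line of work for Lemma 1. Li and Prokhorov (2024) derive mean–variance bounds for independent sums and single out two-point marginals of equal range, a feature shared by our extremal distribution. To our knowledge, the exact worst-case VaR has not been established before for arbitrary $n$ on a fixed range of risk levels, even for equal variances.

Section 2 introduces the model. Section 3 states the inequality, Section 4 applies it to the game, and Section 5 examines the assumptions. Section 6 concludes, and the proofs follow in Section 7.

## 2. Preliminaries

We write $x^+=\max\{x,0\}$ and $x\wedge1=\min\{x,1\}$. The notation $\mathbb E[\tilde z;A]$ stands for the expectation of $\tilde z$ times the indicator of the event $A$.

### 2.1. Core and Population Monotonicity

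**Definition 1 (Core).** The core of $\langle N,C(\cdot)\rangle$ consists of the vectors $\boldsymbol a\in\mathbb R^n$ with $\sum_{i\in N}a_i=C(N)$ and $\sum_{i\in S}a_i\le C(S)$ for all $S\subseteq N$.

**Definition 2 (Population Monotonicity).** Payments $a_i(S)$, $i\in S\subseteq N$, form a population monotonic allocation scheme if $\sum_{i\in S}a_i(S)=C(S)$ for all $S$, and $a_i(T)\le a_i(S)$ whenever $i\in S\subseteq T$.

Summing the last inequality over $i\in S$ shows that $\boldsymbol a(N)$ is in the core. Applying it to two disjoint coalitions and their union shows that $C(\cdot)$ is subadditive.

### 2.2. Independent Convex Moment Ambiguity Set

Agent $i$ has a mean $\mu_i$, a lower bound $\underline x_i\in[-\infty,\mu_i)$, and a finite (possibly empty) list of functions $g_{ij}$ with bounds $\nu_{ij}$. Define

$$
\mathcal F_i=\big\{\mathbb P_i\ \big|\ \mathbb P_i[\tilde x_i\ge\underline x_i]=1,\ \ \mathbb E_{\mathbb P_i}[\tilde x_i]=\mu_i,\ \ \mathbb E_{\mathbb P_i}[g_{ij}(\tilde x_i)]\le\nu_{ij}\ \ \forall j\big\}.
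$$

Throughout, the ambiguity set is

$$
\mathcal F=\{\mathbb P_1\otimes\cdots\otimes\mathbb P_n\mid \mathbb P_i\in\mathcal F_i\ \ \forall i\in N\}.
$$

**Assumption 1.** *Each $g_{ij}$ is continuous and convex on $\{x\in\mathbb R\mid x\ge\underline x_i\}$, has a concave derivative on $(\underline x_i,\infty)$, and satisfies $g_{ij}(\mu_i)<\nu_{ij}$. For each $i$, either $\underline x_i$ is finite or some $g_{ij}$ is not affine.*

The last condition only excludes an agent for whom nothing but the mean is known. Admissible functions include $(x-\mu_i)^2$, the lower semivariance function $((\mu_i-x)^+)^2$, and $e^{-x}$. For nonnegative costs they also include $x\log x$ and $x^r$ with $1<r\le2$, so variances may be infinite. Agents may combine several constraints, and different agents may use different ones.

For $L>0$ and $p\in[0,1]$, let $\mathbb T_i(L,p)$ be the distribution with mass $1-p$ at $\mu_i-pL$ and mass $p$ at $\mu_i+(1-p)L$. It has mean $\mu_i$ and jump size $L$. Put

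$$
p_i(L)=\max\{p\in[0,1/2]\mid \mathbb T_i(L,p)\in\mathcal F_i\}.
$$

For example, a lower bound together with a variance bound $\sigma_i^2$ gives

$$
p_i(L)=\min\left\{\frac{\mu_i-\underline x_i}{L},\ \frac{1-\sqrt{(1-4\sigma_i^2/L^2)^+}}{2}\right\}. \tag{1}
$$

**Proposition 1.** *Suppose that Assumption 1 holds.*

*(i) The function $p_i(\cdot)$ is positive, continuous and non-increasing. It equals $1/2$ for small $L$ and tends to zero as $L\to\infty$.*

*(ii) On the interval where $p_i(L)<1/2$, the product $L\,p_i(L)$ is non-increasing. In particular, $p_i(\cdot)$ is strictly decreasing there.*

*(iii) If $p=p_i(L)<1/2$, then under every $\mathbb P_i\in\mathcal F_i$ the variable $\tilde y=(\tilde x_i-\mu_i)/L+p$ satisfies $\mathbb E[\tilde y]=p$ and $\mathbb E[(\tilde y\wedge1)^2]\le p$.*

Part (iii) reduces every admissible kind of information to the same two moment conditions.

## 3. A Sharp Inequality for Independent Sums

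Under these two conditions, Bernoulli variables are the most likely to add up to at least one.

**Theorem 1.** *Let $p_1,\dots,p_n\in[0,1]$ satisfy $\prod_i(1-p_i)\ge9/10$. Let $\tilde y_1,\dots,\tilde y_n$ be independent real random variables with*

$$
\mathbb E[\tilde y_i]\le p_i\qquad\text{and}\qquad\mathbb E[(\tilde y_i\wedge1)^2]\le p_i\qquad\forall i .
$$

*Then*

$$
\mathbb P\Big[\sum_{i}\tilde y_i\ge1\Big]\le1-\prod_{i}(1-p_i). \tag{2}
$$

*Equality holds if and only if each $\tilde y_i$ is a Bernoulli variable with mean $p_i$.*

Two kinds of competitors must be ruled out. First, the sum may reach one through several moderate values, each of which uses little of the second moment. Second, a variable may use rare negative values to lift its typical value slightly above zero. The others can then succeed with jumps slightly below one, which they can make more often. These competitors come arbitrarily close to the bound, so an estimate with an error of order $(\sum_ip_i)^2$ would not prove (2). In our proof, every error term is instead proportional to a measure of departure from the Bernoulli distribution.

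## 4. Sharing the Worst-Case VaR

### 4.1. The Coalitional Worst-Case VaR

**Theorem 2.** *Suppose that Assumption 1 holds and $0<\varepsilon\le1/10$. For every non-empty $S\subseteq N$, the equation*

$$
\prod_{i\in S}\big(1-p_i(L)\big)=1-\varepsilon \tag{3}
$$

*has a unique solution $L_S>0$, and*

$$
C(S)=\sum_{i\in S}\mu_i+L_S\Big(1-\sum_{i\in S}p_i(L_S)\Big). \tag{4}
$$

*Moreover, $\mathbb P[\tilde x_S\ge C(S)]\le\varepsilon$ for all $\mathbb P\in\mathcal F$, with equality if and only if $\mathbb P_i=\mathbb T_i(L_S,p_i(L_S))$ for every $i\in S$.*

The left-hand side of (3) is monotone in $L$, so the optimization over product distributions reduces to a bisection search. The mean–variance case is worth stating separately.

**Corollary 1 (Cantelli's Inequality for Independent Sums).** *Let $\tilde x_1,\dots,\tilde x_n$ be independent with means $\mu_i$ and variances at most $\sigma_i^2>0$, and let $0<\varepsilon\le1/10$. Define $L>0$ and $p_i\in(0,\varepsilon]$ by $L^2p_i(1-p_i)=\sigma_i^2$ and $\prod_i(1-p_i)=1-\varepsilon$. Then*

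$$
\mathbb P\Big[\sum_i(\tilde x_i-\mu_i)\ge L\Big(1-\sum_ip_i\Big)\Big]\le\varepsilon ,
$$

*and the bound is attained. If all $\sigma_i$ equal $\sigma$, the threshold is*

$$
\sigma\,\frac{1-np}{\sqrt{p(1-p)}}\qquad\text{with}\qquad p=1-(1-\varepsilon)^{1/n}, \tag{5}
$$

*and the centered extremal variables are identically distributed.*

With $\lambda=-\log(1-\varepsilon)$, the threshold (5) is asymptotic to $\sigma\sqrt n\,(1-\lambda)/\sqrt\lambda$ as $n\to\infty$.

**Example 1.** Take $100$ agents with unit variance bounds and $\varepsilon=0.05$. The capital in excess of the mean is $435.9$ under arbitrary dependence, $43.6$ for uncorrelated costs, and $41.9$ for independent costs. With variance information, most of the saving thus comes from the absence of correlation. When only moments of order below two are bounded, covariances need not exist, but (4) still applies. □

### 4.2. A Population Monotonic Allocation Scheme

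**Theorem 3.** *Under the conditions of Theorem 2, define*

$$
a_i(S)=\mu_i-L_S\,p_i(L_S)+L_S\,\frac{\log\big(1-p_i(L_S)\big)}{\log(1-\varepsilon)}\qquad\forall i\in S\subseteq N. \tag{6}
$$

*Then $\sum_{i\in S}a_i(S)=C(S)$, and*

$$
\mu_i<a_i(T)<a_i(S)\qquad\text{whenever } i\in S\subsetneq T\subseteq N.
$$

*Consequently, the game is subadditive and $\boldsymbol a(N)$ belongs to its core. Every non-empty proper coalition pays strictly less under $\boldsymbol a(N)$ than it would alone.*

Under (6), each agent pays its own worst-case baseline and a share of the common jump. The share is the agent's contribution to the log-probability that no jump occurs.

**Remark 1.** Theorem 3 does not come from an identity between VaR and CVaR. If $|S|\ge2$, the extremal distribution has $\mathbb P[\tilde x_S\ge C(S)]=\varepsilon$, and two jumps occur with positive probability. Its CVaR therefore strictly exceeds $C(S)$.

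The worst-case VaR need not even be convex in the exposures.

**Example 2.** Let $\varepsilon\le1/10$ and $(1-p)^2=1-\varepsilon$. Take two nonnegative costs, each with mean $p$ and variance at most $p(1-p)$. Then $L_N=1$ and $C(N)=1$. By (1), the function $p_i(\cdot)$ has left derivative $-p$ and right derivative $-\kappa p$ at $L=1$, where $\kappa=2(1-p)/(1-2p)>1$.

Multiply the costs by $1+t$ and $1-t$ for a small $t>0$. The jump probabilities become $p_1(L/(1+t))$ and $p_2(L/(1-t))$. The solution of (3) is then

$$
L=1-\frac{\kappa-1}{\kappa+1}\,t+o(t),
$$

and the two probabilities add up to $2p+o(t)$. By (4), the worst-case VaR is below $1$ at the exposures $(1+t,1-t)$, and by symmetry also at $(1-t,1+t)$. It equals $1$ at their midpoint. □

## 5. The Role of the Assumptions

The constant $1/10$ is a product of our proof, and we do not claim that it is optimal. Some bound on $\varepsilon$ is necessary, however, and so is a restriction on the marginal information.

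**Proposition 2.**

*(i) Let $\varepsilon=3/10$, and let every agent have mean zero and variance at most one. For all large $n$, the capital $C(N)$ is strictly larger than the expression (5) with $\sigma=1$.*

*(ii) Let $\varepsilon\in(0,1/2)$, $r>2$ and $\nu>1$. Let every agent have a nonnegative cost with mean one and $\mathbb E[\tilde x_i^r]\le\nu$. For all large $n$, we have $C(N)>n+L$ whenever $\mathbb T_i(L,p_i)\in\mathcal F_i$ for all $i$ and $\prod_i(1-p_i)=1-\varepsilon$.*

Among the moments of order $r>1$ of nonnegative costs, formula (4) thus holds on a range of risk levels independent of $n$ exactly when $r\le2$. With an upper bound on the costs, stability itself can fail.

**Proposition 3.** *Consider four independent costs, each known only to lie in $[0,1]$ and to have mean $\mu$. Let $\varepsilon=5.9\mu^2$. For all sufficiently small $\mu>0$, the core is empty.*

Without independence, the same marginal information gives an additive game (Chen and Xie 2021, Theorem 3), whose core is non-empty. Learning that the costs are independent cannot raise the capital of any coalition, yet it can leave the agents with no stable allocation.

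## 6. Conclusion

For independent costs described by means, lower bounds and convex moments with concave derivatives, we have computed the worst-case VaR exactly at all risk levels up to $1/10$. The resulting game has an explicit allocation under which every enlargement of the pool benefits every member.

Two questions remain open. The largest interval of risk levels $(0,\varepsilon^\star]$ on which Corollary 1 holds for all $n$ has its endpoint between $1/10$ and $3/10$, and we have not located it. We also do not know whether the game stays subadditive under independence for arbitrary convex marginal information, where the core may be empty.

## 7. Proofs

### 7.1. Proof for Section 2

*Proof of Proposition 1.* We drop the index $i$. Write $\ell=\mu-pL$ and $h=\ell+L$ for the two atoms. For a constraint $(g,\nu)$ and $\ell\ge\underline x$, let

$$
G(L,p)=(1-p)g(\ell)+p\,g(h).
$$

Call $(L,p)$ feasible if $\ell\ge\underline x$ and $G(L,p)\le\nu$ for every constraint. Call it strictly feasible if all these inequalities are strict.

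Suppose that $\ell>\underline x$. Concavity of $g'$ gives $g(h)-g(\ell)\ge L\,(g'(\ell)+g'(h))/2$, so

$$
\frac{\partial G}{\partial p}=g(h)-g(\ell)-L\big[(1-p)g'(\ell)+p\,g'(h)\big]\ge L\Big(\frac12-p\Big)\big(g'(h)-g'(\ell)\big).
$$

Thus $G$ is non-decreasing in $p\le1/2$. Its derivative is positive whenever $p<1/2$ and $G(L,p)>g(\mu)$, because $g$ is then not affine on $[\ell,h]$. Since $\nu>g(\mu)$, the feasible $p\le1/2$ form the interval $[0,p(L)]$, and every $p<p(L)$ is strictly feasible.

The value $p=0$ is strictly feasible, so $p(L)>0$. Strict feasibility persists under small changes of $L$, so $p(\cdot)$ is lower semicontinuous. Feasibility is a closed condition, so $p(\cdot)$ is also upper semicontinuous. For small $L$, the pair $(L,1/2)$ is feasible by continuity.

Now fix $p\in(0,1/2]$ and let $L\to\infty$. If $\underline x$ is finite, then eventually $\ell<\underline x$. Otherwise some $g$ is not affine. Its excess over its tangent at $\mu$ is nonnegative and tends to infinity in at least one direction, so $G(L,p)\to\infty$. In both cases, $p(L)\to0$.

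Next let $L'<L$, $p=p(L)$ and $p'=\min\{1/2,\,pL/L'\}$. Then $p'L'\le pL$ and $(1-p')L'\le(1-p)L$. The atoms of $\mathbb T(L',p')$ therefore lie between those of $\mathbb T(L,p)$, and the two means agree. By convexity, $(L',p')$ is feasible. Hence

$$
p(L')\ge\min\{1/2,\ p(L)L/L'\},
$$

which completes (i) and proves (ii).

For (iii), note that $\tilde y=(\tilde x-\ell)/L$ has mean $p$. Since $p<1/2$ is maximal, $(L,p)$ is not strictly feasible. If $\ell=\underline x$, then $\tilde y\ge0$, so $(\tilde y\wedge1)^2\le\tilde y$ and the claim follows.

Otherwise $\ell>\underline x$ and $G(L,p)=\nu$ for some constraint. Define

$$
\gamma(y)=g(\ell+Ly)-g(\ell)-g'(\ell)Ly .
$$

Then $\mathbb E[\gamma(\tilde y)]\le\nu-g(\ell)-g'(\ell)Lp=p\,\gamma(1)$. Also $\gamma(1)>0$, because $G(L,p)>g(\mu)$. For $y\ne0$ in the interior of the domain,

$$
\frac{\gamma(y)}{y^2}=L\int_0^1\frac{g'(\ell+\tau Ly)-g'(\ell)}{y}\,\mathrm d\tau .
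$$

This is non-increasing in $y$, by concavity of $g'$. Hence $\gamma(y)\ge\gamma(1)y^2$ for all $y\le1$ in the domain, where an endpoint is covered by continuity. For $y\ge1$, convexity gives $\gamma(y)\ge\gamma(1)$. Thus $\gamma(y)\ge\gamma(1)(y\wedge1)^2$ throughout, and taking expectations proves (iii). □

### 7.2. Proof for Section 3

For a square-integrable $\tilde z$ with $\mathbb E[\tilde z]\le m$ and $m\ge0$, we have $\tilde z^+\le|\tilde z-\mathbb E[\tilde z]+m|$. Therefore

$$
\mathbb E[(\tilde z^+)^2]\le\operatorname{Var}[\tilde z]+m^2. \tag{7}
$$

**Lemma 1.** *Let $\tilde\xi_1,\dots,\tilde\xi_n$ be independent, with $\tilde\xi_i\le1$, $\mathbb E[\tilde\xi_i]\le\beta_i/2$ and $\mathbb E[\tilde\xi_i^2]\le\beta_i\le1$. Then*

$$
\mathbb P\Big[\sum_i\tilde\xi_i\ge2\Big]\le\frac12\Big(\sum_i\beta_i\Big)^2 .
$$

*Proof.* Let $f(s)=((s-1)^+)^2$. Taylor's formula gives

$$
f(s+x)-f(s)-f'(s)x=x^2\int_0^1(1-\tau)f''(s+\tau x)\,\mathrm d\tau .
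$$

Since $f''$ is non-decreasing, for $x\le1$ we obtain

$$
f(s+x)\le f(s)+f'(s)x+\big[f(s+1)-f(s)-f'(s)\big]x^2 .
$$

The coefficients of $x$ and $x^2$ are nonnegative, and both moments of $\tilde\xi_k$ are at most $\beta_k$. As $f(s+1)=(s^+)^2$, it follows that

$$
\mathbb E[f(s+\tilde\xi_k)]\le(1-\beta_k)f(s)+\beta_k(s^+)^2\qquad\forall s\in\mathbb R. \tag{8}
$$

Let $\tilde s_k=\sum_{i\le k}\tilde\xi_i$ and $t_k=\sum_{i\le k}\beta_i$. We show by induction that $\mathbb E[f(\tilde s_k)]\le t_k^2/2$, which is clear for $k=0$. By (7), $\mathbb E[(\tilde s_{k-1}^+)^2]\le t_{k-1}+t_{k-1}^2/4$. Independence and (8) now give

$$
\mathbb E[f(\tilde s_k)]\le(1-\beta_k)\frac{t_{k-1}^2}{2}+\beta_k\Big(t_{k-1}+\frac{t_{k-1}^2}{4}\Big)\le\frac{t_{k-1}^2}{2}+\beta_kt_{k-1}\le\frac{t_k^2}{2}.
$$

The lemma follows because $f\ge0$ and $f(s)\ge1$ for $s\ge2$. □

*Proof of Theorem 1.* We must show that $\mathbb P[\sum_i\tilde y_i<1]\ge\prod_i(1-p_i)$.

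*Step 1: Removing the values of at least one.* Let $\alpha_i=\mathbb P[\tilde y_i\ge1]$, so that $\alpha_i\le p_i\le1/10$. Let $\tilde y_i'$ be independent variables distributed as $\tilde y_i$ given $\tilde y_i<1$. The first two moments of $\tilde y_i'$ are at most

$$
p_i'=\frac{p_i-\alpha_i}{1-\alpha_i}\in[0,p_i].
$$

Moreover, $(1-\alpha_i)(1-p_i')=1-p_i$ and

$$
\mathbb P\Big[\sum_i\tilde y_i<1\Big]\ge\prod_i(1-\alpha_i)\cdot\mathbb P\Big[\sum_i\tilde y_i'<1\Big].
$$

It therefore suffices to prove the inequality for the $\tilde y_i'$ and $p_i'$. In Steps 2–4 we drop the primes and assume that

$$
\tilde y_i<1,\qquad\mathbb E[\tilde y_i]\le p_i,\qquad\mathbb E[\tilde y_i^2]\le p_i .
$$

*Step 2: Splitting the second moment.* Let $J_i=\{\tilde y_i>1/2\}$ and $q_i=1-\mathbb P[J_i]$. Then $q_i\ge1-4p_i>0$. The variable $\tilde z_i=2\tilde y_i-1$ lies in $(0,1)$ on $J_i$. Define the nonnegative numbers

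$$
b_i=\frac{p_i-\mathbb E[\tilde y_i^2;J_i]}{q_i},\qquad
c_i=\frac{\mathbb E[1-\tilde z_i^2;J_i]}{q_i},\qquad
d_i=\frac{\mathbb E[\tilde z_i-\tilde z_i^2;J_i]}{q_i},\qquad
u_i=\frac{\mathbb E[\tilde z_i^2;J_i]}{q_i},
$$

and denote their sums over $i$ by $b,c,d,u$. We have $1/q_i=1+u_i+c_i$. Also, $y^2=z^2+(1-z^2)/4+(z-z^2)/2$ when $z=2y-1$. Hence

$$
\frac{p_i}{q_i}=b_i+u_i+\frac{c_i}{4}+\frac{d_i}{2},\qquad
\frac{1-p_i}{q_i}=1+\frac{3c_i}{4}-b_i-\frac{d_i}{2}. \tag{9}
$$

Let $\rho_i=p_i/(1-p_i)$. From $\prod_i(1+\rho_i)\le10/9$ we get $\sum_i\rho_i\le1/9$. The second identity in (9) gives $p_i/q_i\le\rho_i(1+3c/4)$. Summing over $i$ and using the first identity, we obtain

$$
b+u+\frac c6+\frac d2\le\frac19 . \tag{10}
$$

*Step 3: A lower bound on the probability.* Let $\tilde w_i$ be independent variables distributed as $\tilde y_i$ given $\tilde y_i\le1/2$. Since $\tilde y_i\ge\tilde y_i^2$ on $J_i$, we have

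$$
\mathbb E[\tilde w_i]\le b_i\qquad\text{and}\qquad\mathbb E[\tilde w_i^2]\le b_i .
$$

Lemma 1 applies to $\tilde\xi_i=2\tilde w_i$ with $\beta_i=4b_i\le4/9$, and yields

$$
\mathbb P\Big[\sum_i\tilde w_i\ge1\Big]\le8b^2. \tag{11}
$$

Fix $i$ and $y\in(1/2,1)$, and let $z=2y-1$. Markov's inequality and (7) give

$$
\mathbb P\Big[y+\sum_{j\ne i}\tilde w_j\ge1\Big]=\mathbb P\Big[z+2\sum_{j\ne i}\tilde w_j\ge1\Big]\le4b+(z+2b)^2 . \tag{12}
$$

We keep only the outcomes in which at most one of the events $J_i$ occurs. Using (11) when none occurs and (12) when exactly one occurs, we find

$$
\begin{aligned}
\frac{\mathbb P[\sum_i\tilde y_i<1]}{\prod_iq_i}
&\ge1-8b^2+\sum_i\frac1{q_i}\,\mathbb E\big[1-\tilde z_i^2-4b\tilde z_i-4b(1+b);\,J_i\big]\\
&=1+c-\Delta ,
\end{aligned} \tag{13}
$$

where

$$
\Delta=8b^2+4b(u+d)+4b(1+b)(u+c).
$$

*Step 4: Comparison with the Bernoulli value.* Let $x=3c/4-b-d/2$. By (10), $c\le2/3$, so $x\le1/2$. The function $(e^x-1-x)/x^2$ is increasing on $\mathbb R$ and is below $3/5$ at $x=1/2$. Hence (9) gives

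$$
\frac{\prod_i(1-p_i)}{\prod_iq_i}\le e^x\le1+x+\frac35x^2. \tag{14}
$$

By (10), we have $b\le1/9$ and $4bu\le(b+u)^2\le1/81$. Therefore

$$
\Delta=8b\Big(b+u+\frac c6+\frac d2\Big)+\frac83bc+4b^2u+4b^2c\le\Big(\frac89+\frac1{81}\Big)b+\frac{28}{9}bc .
$$

Expanding $x^2$ and using $b+d/2\le1/9$, we also have

$$
\frac35x^2\le\frac{27}{80}c^2-\frac9{10}bc+\frac1{15}\Big(b+\frac d2\Big).
$$

Adding these two bounds gives

$$
\Delta+\frac35x^2\le\frac{392}{405}\,b+\frac d{30}+c\Big(\frac{199}{90}\,b+\frac{81}{40}\cdot\frac c6\Big)\le\frac{392}{405}\,b+\frac d{30}+\frac{199}{810}\,c ,
$$

where the last step uses $81/40<199/90$ and $b+c/6\le1/9$. Subtracting (14) from (13), we conclude that

$$
\frac{\mathbb P[\sum_i\tilde y_i<1]-\prod_i(1-p_i)}{\prod_iq_i}
\ge b+\frac c4+\frac d2-\Delta-\frac35x^2
\ge\frac{13}{405}\,b+\frac7{1620}\,c+\frac7{15}\,d\ge0 . \tag{15}
$$

This proves (2).

*Step 5: The case of equality.* Bernoulli variables attain (2). Conversely, equality in (2) forces equality for the primed variables of Step 1, so $b=c=0$ by (15). From $c=0$ we get $\mathbb P[J_i]=0$ for every $i$, and then $b=0$ gives $p_i'=0$. For the original variables, this means that $\mathbb P[\tilde y_i\ge1]=p_i$ and that $\tilde y_i=0$ almost surely on $\{\tilde y_i<1\}$. The condition $\mathbb E[\tilde y_i]\le p_i$ then forces $\tilde y_i=1$ almost surely on $\{\tilde y_i\ge1\}$. □

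### 7.3. Proof for Section 4

*Proof of Theorem 2.* By Proposition 1, the left-hand side of (3) is continuous and non-decreasing in $L$. It is at most $1/2$ for small $L$, tends to one, and is strictly increasing wherever it exceeds $1/2$. Hence $L_S$ exists and is unique, and $p_i(L_S)\le\varepsilon$ for all $i\in S$. Let

$$
v(L)=\sum_{i\in S}\mu_i+L\Big(1-\sum_{i\in S}p_i(L)\Big).
$$

Fix $\mathbb P\in\mathcal F$ and put $\tilde y_i=(\tilde x_i-\mu_i)/L_S+p_i(L_S)$ for $i\in S$. The event $\{\tilde x_S\ge v(L_S)\}$ is the event $\{\sum_{i\in S}\tilde y_i\ge1\}$. By Proposition 1(iii) and Theorem 1, its probability is at most $\varepsilon$, with equality exactly when $\mathbb P_i=\mathbb T_i(L_S,p_i(L_S))$ for all $i\in S$. In particular, $C(S)\le v(L_S)$.

For the reverse inequality, let $L<L_S$ and give each $i\in S$ the distribution $\mathbb T_i(L,p_i(L))$. The total $\tilde x_S$ is at least $v(L)$ as soon as one cost jumps. This has probability $1-\prod_{i\in S}(1-p_i(L))>\varepsilon$, so $C(S)\ge v(L)$. Letting $L\uparrow L_S$ proves (4). □

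*Proof of Corollary 1.* Apply Theorem 2 with $\underline x_i=-\infty$ and the single function $(x-\mu_i)^2$, and use (1). □

*Proof of Theorem 3.* By (3), the ratios of logarithms in (6) add up to one over $i\in S$. Hence $\sum_{i\in S}a_i(S)=C(S)$ by (4).

Let $\lambda=-\log(1-\varepsilon)<1$ and $\theta(p)=-\log(1-p)/p$. The function $\theta$ is strictly increasing on $(0,1)$ and exceeds one. We can write

$$
a_i(S)-\mu_i=L_S\,p_i(L_S)\cdot\Big(\frac{\theta(p_i(L_S))}{\lambda}-1\Big),
$$

and both factors are positive. If $i\in S\subsetneq T$, then $L_T>L_S$, because every $p_j(\cdot)$ is positive. By Proposition 1(ii), replacing $L_S$ by $L_T$ does not increase the first factor and strictly decreases the second. Thus $\mu_i<a_i(T)<a_i(S)$. The remaining claims follow by summation, as in Section 2.1. □

### 7.4. Proof for Section 5

*Proof of Proposition 2.* (i) Let each cost equal $\sqrt{\delta/(1-\delta)}$ with probability $1-\delta$ and $-\sqrt{(1-\delta)/\delta}$ otherwise. This distribution has mean zero and variance one. If $(1-\delta)^n>\varepsilon$, then $C(N)\ge n\sqrt{\delta/(1-\delta)}$. Letting $\delta\uparrow1-\varepsilon^{1/n}$ and then $n\to\infty$ gives

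$$
\liminf_{n\to\infty}\frac{C(N)}{\sqrt n}\ge\sqrt{\log(10/3)}>1.09 .
$$

The expression (5), divided by $\sqrt n$, tends to $(1-\lambda)/\sqrt\lambda<1.08$, where $\lambda=\log(10/7)$.

(ii) The lower atom of $\mathbb T_i(L,p_i)$ is nonnegative, so its upper atom is at least $L$ and $p_iL^r\le\nu$. Since $\varepsilon\le\sum_ip_i$, we obtain $L\le(n\nu/\varepsilon)^{1/r}=o(\sqrt n)$. On the other hand, $\mathcal F_i$ contains the uniform distribution on $\{1-s,1+s\}$ for some small $s>0$. As $\varepsilon<1/2$, the central limit theorem gives $\liminf_n(C(N)-n)/\sqrt n>0$. □

*Proof of Proposition 3.* For four Bernoulli costs, $\mathbb P[\tilde x_N\ge2]=6\mu^2+O(\mu^3)$, which exceeds $\varepsilon$ for small $\mu$. Hence $C(N)\ge2$.

Now take any three admissible costs. If their sum exceeds $1.46$, then either all three exceed $0.01$, or some pair has a sum above $1.45$. By Markov's inequality and independence, the first event has probability at most $10^6\mu^3$. For the second, let $\tilde x_i^*$ be independent with distributions $x\,\mathbb P_i(\mathrm dx)/\mu$. Both members of a pair with sum above $1.45$ are positive, so

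$$
\sum_{i<j}\mathbb P[\tilde x_i+\tilde x_j>1.45]=\mu^2\,\mathbb E\Big[\sum_{i<j}\frac{\mathbb I[\tilde x_i^*+\tilde x_j^*>1.45]}{\tilde x_i^*\tilde x_j^*}\Big].
$$

We bound the sum inside the expectation at a point $1\ge x_1\ge x_2\ge x_3>0$. Each non-zero term is at most $1/0.45$, so the sum is below $4.45$ if at most two terms are non-zero. If all three are non-zero, then $x_2\in[0.725,1]$ and $x_3\ge1.45-x_2$. The sum is then at most

$$
\frac1{x_2^2}+\frac2{x_2(1.45-x_2)} .
$$

This function is convex on $[0.725,1]$ and is below $5.71$ at both endpoints.

The three costs therefore exceed $1.46$ in total with probability at most $5.71\mu^2+10^6\mu^3$, which is at most $\varepsilon$ for small $\mu$. So $C(S)\le1.46$ whenever $|S|=3$. Adding the four corresponding core constraints would give $6\le3\,C(N)\le5.84$, a contradiction. □
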